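# A short convergence proof for gradient descent–proximal mirror ascent via one saddle point

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust training against label shift leads to a nonconvex-concave game. The main theorem of Zhang et al. (2021) states that their gradient descent–proximal mirror ascent method reaches an $\epsilon$-stationary point of this game in $\mathcal O(\epsilon^{-8})$ iterations. Existing proofs of such bounds first show that the adversary keeps up with its moving best response. Is this step needed? We show that it is not: it suffices to sum the textbook one-step inequality against the saddle point that defines the Moreau envelope. This proves the theorem with its original learning rates. With different learning rates, the same inequality improves the complexity to $\mathcal O(\epsilon^{-7})$. We also correct the constants in the original statement, and resolve an ambiguity in one of its assumptions.

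## 1 Introduction

A classifier can be protected against label shift by training it against an adversary who reweights the labels. Zhang et al. (2021) do so with AdvShift, in which the learner takes stochastic gradient steps and the adversary takes proximal mirror ascent steps. Their main theorem bounds the number of iterations needed to make the worst-case loss nearly stationary.

Their proof follows Lin et al. (2020). It treats the learner as an inexact subgradient method on the worst-case loss, whose error is the adversary's suboptimality. Most of the work then goes into bounding this error while the adversary's target moves. The streamlined analysis of Lin et al. (2024) and the proximal analysis of Boţ and Böhm (2023) are the simplest we know, and they follow the same plan. This raises a question: *can one prove convergence without estimating the adversary's suboptimality at all?*

We show that one can. The Moreau envelope at a point is the value of a convex-concave game. We compare both players with a saddle point of this game. The quantity that the standard one-step inequality bounds from above is then exactly the quantity that the saddle point property bounds from below.

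**Summary of contributions**

1. We give a short, self-contained proof of the $\mathcal O(\epsilon^{-8})$ theorem. Its only outside tools are the minimax theorem, Pinsker's inequality, and the formula for the gradient of a Moreau envelope.
2. With no further argument, we obtain $\mathcal O(\epsilon^{-7})$ for the same update under the same assumptions.
3. We show by examples that the printed constants need correcting, and that the direction of the KL-divergence in the assumptions matters.

## 2 Background and problem formulation

Let $\Delta^n$ be the simplex over $n$ labels, and let $\mathrm{KL}(u\|p)=\sum_i u(i)\log\frac{u(i)}{p(i)}$. For $\theta\in\mathbb R^d$ and $\pi\in\Delta^n$, write
$$\Phi(\theta,\pi)=f(\theta,\pi)+h(\pi),\qquad F(\theta)=\max_{\pi\in\Delta^n}\Phi(\theta,\pi),$$
where $f$ is differentiable and $F$ is bounded below. Starting from $\theta_0$ and a strictly positive $\pi_0$, the update with learning rates $\eta,\lambda>0$ is
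$$\theta_{t+1}=\theta_t-\eta g^\theta_t,\qquad 
\pi_{t+1}=\operatorname*{argmax}_{\pi\in\Delta^n}\Big\{h(\pi)+\langle g^\pi_t,\pi\rangle-\frac{1}{2\lambda}\mathrm{KL}(\pi\|\pi_t)\Big\}.\tag{1}$$
The sign of $g^\pi_t$ is the ascent sign used in Appendix H of Zhang et al. (2021). We work under their four assumptions. Here $\mathbb E_t$ denotes expectation given the history up to $(\theta_t,\pi_t)$.

**Assumption 1.** $\mathbb E_t[g^\theta_t]=\nabla_\theta f(\theta_t,\pi_t)$ and $\mathbb E_t\|g^\theta_t-\mathbb E_t[g^\theta_t]\|^2\le\sigma^2$.

**Assumption 2.** $\mathbb E_t[g^\pi_t]=\nabla_\pi f(\theta_t,\pi_t)$ and $\mathbb E_t\|g^\pi_t\|_\infty^2\le G^2$.

**Assumption 3.** $\Phi$ is $L$-smooth and $l$-Lipschitz. Both $f(\theta,\cdot)$ and $h$ are concave.

**Assumption 4.** For every $t$, $\mathbb E_{y\sim p_{\rm emp}}\big[-\log\frac{\pi_t(y)}{p_{\rm emp}(y)}\big]\le R$, where the empirical label distribution $p_{\rm emp}$ has smallest entry $p_{\min}>0$.

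Zhang et al. write Assumption 4 as $\mathrm{KL}(\pi_t,p_{\rm emp})\le R$. We have expanded it using the definition of the divergence at the start of their Section 3. This agrees with their explanation that the assumption is enforced by keeping $\pi_t$ away from the boundary. Elsewhere they use the opposite order of arguments. Read in that order, the assumption holds automatically and their convergence bound fails (Appendix E.1).

Put $S^2=l^2+\sigma^2$, so that $\mathbb E_t\|g_t^\theta\|^2\le S^2$. We use Assumption 4 only through the following consequence: for every $u\in\Delta^n$,
$$\mathrm{KL}(u\|\pi_t)\le\sum_i\frac{p_{\rm emp}(i)}{p_{\min}}\log\frac1{\pi_t(i)}\le\frac{R+\log n}{p_{\min}}=:K.\tag{2}$$
Any other uniform bound on the left side can serve as $K$.

Since $F$ may be nonsmooth, stationarity is measured through its Moreau envelope
$$M(x):=F_{1/2L}(x)=\min_w\big\{F(w)+L\|w-x\|^2\big\}.$$
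The function $F+\frac L2\|\cdot\|^2$ is a maximum of convex functions, and so is convex. Hence the minimiser $w$, called the proximal point of $x$, is unique, and $\nabla M(x)=2L(x-w)$ (Davis and Drusvyatskiy, 2019, Lemma 2.2).

**Definition 1.** A point $\theta$ is $\epsilon$-stationary if $\|\nabla M(\theta)\|\le\epsilon$.

Table 1 places our analysis among earlier ones.

| Approach | Reference | Stochastic complexity |
|---|---|---|
| Plain update; track the best response | Lin et al. (2020; 2024), Zhang et al. (2021), Boţ and Böhm (2023) | $\mathcal O(\epsilon^{-8})$ |
| Regularised update with an inner loop | Rafique et al. (2018) | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Regularised extragradient with a moving centre | H. Zhang et al. (2026) | $\mathcal O(\epsilon^{-6})$ |
| Plain update; compare with one saddle point | This paper | $\mathcal O(\epsilon^{-7})$ |

*Table 1: Analyses of stochastic nonconvex-concave problems. Assumptions vary between the references.*

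## 3 Analysis: comparing both players with one saddle point

The argument consists of two inequalities and a telescoping sum. Appendices A–C contain the complete proof.

### 3.1 One step against a fixed pair

For a pair $(w,u)\in\mathbb R^d\times\Delta^n$, define
$$D_t=\frac{\|w-\theta_t\|^2}{2\eta}+\frac{\mathrm{KL}(u\|\pi_t)}{2\lambda}-h(\pi_t),\qquad \nu=\frac{\eta S^2}{2}+\lambda G^2 .$$
The first inequality is the usual estimate for stochastic mirror descent on a game (Nemirovski et al., 2009). We treat $h$ as in composite mirror descent (Duchi et al., 2010), and allow a quadratic term for nonconvexity.

**Lemma 1.** *Under Assumptions 1–3, for every pair $(w,u)$ and every $t\ge0$,*
$$\Phi(\theta_t,u)-\Phi(w,\pi_t)-\frac L2\|\theta_t-w\|^2\le D_t-\mathbb E_t[D_{t+1}]+\nu.$$

### 3.2 Choosing the pair

The second inequality bounds the same expression from below. It does not involve the algorithm.

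**Lemma 2.** *Under Assumption 3, let $w$ be the proximal point of $x\in\mathbb R^d$. There is $u\in\Delta^n$ such that, for all $\theta$ and $\pi$,*
$$\Phi(\theta,u)-\Phi(w,\pi)-\frac L2\|\theta-w\|^2\ge\frac{\|\nabla M(x)\|^2}{4L}-L\|\theta-x\|^2.$$

This holds for *every* $\pi$, so we do not need to know how well the adversary is playing.

### 3.3 Convergence analysis

Fix a time $s$, and take the pair given by Lemma 2 at $x=\theta_s$. Chaining the two lemmas gives, for all $t\ge s$,
$$\frac{\|\nabla M(\theta_s)\|^2}{4L}\le D_t-\mathbb E_t[D_{t+1}]+\nu+L\|\theta_t-\theta_s\|^2.\tag{3}$$
Over a window of steps starting at $s$, the terms $D_t$ telescope. Their Euclidean part is bounded by the decrease of $M$, and their KL part by (2). The last term in (3) is small because the learner moves slowly. This yields the main result.

**Theorem 3 (informal).** *Under Assumptions 1–4, a uniformly random iterate $\theta$ of (1) satisfies $\mathbb E\|\nabla M(\theta)\|\le\epsilon$ after $T=\mathcal O(\epsilon^{-8})$ iterations with the learning rates of Zhang et al. (2021). With $\eta=T^{-5/7}$ and $\lambda=T^{-2/7}$, it does so after $T=\mathcal O(\epsilon^{-7})$ iterations.*

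Appendix C gives the formal version, with explicit constants and arbitrary learning rates.

### 3.4 Regularising to remove Assumption 4

In practice, Zhang et al. stabilise the adversary by adding a small constant to its distribution. Our proof covers a normalised version of this device, and then needs no assumption on the iterates.

**Corollary 4.** *Let $T\ge2$, let $\pi_0$ be uniform, and take $\eta=T^{-5/7}$ and $\lambda=T^{-2/7}$. After each update (1), replace $\pi_{t+1}$ by $(1-\frac1T)\pi_{t+1}+\frac1T\pi_0$. Under Assumptions 1–3 alone,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla M(\theta_t)\|^2=\mathcal O\big(T^{-2/7}\log(nT)\big).$$

### 3.5 Discussion and comparison to existing proofs

The proofs in the first row of Table 1 start from one-step estimates like those in Lemma 1. They then need three further results:

1. a descent inequality for $M$ with error $F(\theta_t)-\Phi(\theta_t,\pi_t)$;
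2. a bound on this error, obtained by exchanging the best response at $\theta_t$ for the best response at an earlier iterate $\theta_s$;
3. a bound on the accumulated error over blocks, which is substituted back into the descent inequality.

In our proof, neither this error nor the best responses to the iterates appear. The three results are replaced by Lemma 2, which is a rearranged saddle point inequality, and by the summation of (3). The better rate has the same cause. Exchanging best responses costs $2l\|\theta_t-\theta_s\|$, whereas (3) pays only $L\|\theta_t-\theta_s\|^2$.

Several ingredients come from earlier work. Holding a comparator fixed over a window is taken from Lin et al. (2020). Bounding the envelope at a new point through an old proximal point is taken from Davis and Drusvyatskiy (2019). The game behind Lemma 2 is the subproblem that Rafique et al. (2018) solve in their inner loop, and it also underlies the methods of J. Zhang et al. (2020) and H. Zhang et al. (2026). Those methods put the quadratic regulariser into the update. Our observation is that the saddle point remains a good comparator when the update contains no such term.

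## 4 Discussion and future work

We proved the convergence theorem for AdvShift by comparing its iterates with one saddle point per window. We are not aware of an earlier bound below $\mathcal O(\epsilon^{-8})$ for the plain stochastic update. The tightness results of Mahdavinia et al. (2022) for nonconvex-concave problems concern deterministic methods with prescribed learning rates, so they do not conflict with ours. We leave open whether (1) attains the $\mathcal O(\epsilon^{-6})$ complexity of regularised methods.

## A Proof of Lemma 1

Each $\pi_{t+1}$ is strictly positive, because $z\log z$ has slope $-\infty$ at $0$ while $h$ is finite and concave. Optimality of $\pi_{t+1}$ along the segment towards $u$, together with concavity of $h$, gives the three-point inequality (Chen and Teboulle, 1993):
$$\begin{aligned}
h(u)-h(\pi_{t+1})+\langle g^\pi_t,u-\pi_{t+1}\rangle
&\le\frac1{2\lambda}\Big\langle\log\frac{\pi_{t+1}}{\pi_t},\,u-\pi_{t+1}\Big\rangle\\
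&=\frac{\mathrm{KL}(u\|\pi_t)-\mathrm{KL}(u\|\pi_{t+1})-\mathrm{KL}(\pi_{t+1}\|\pi_t)}{2\lambda}.
\end{aligned}$$
By Young's inequality and Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$,
$$\langle g_t^\pi,\pi_{t+1}-\pi_t\rangle\le\lambda\|g^\pi_t\|_\infty^2+\frac{\mathrm{KL}(\pi_{t+1}\|\pi_t)}{2\lambda}.$$
For the learner, expanding a square gives
$$\langle g^\theta_t,\theta_t-w\rangle=\frac{\|w-\theta_t\|^2-\|w-\theta_{t+1}\|^2}{2\eta}+\frac\eta2\|g_t^\theta\|^2.$$
Add the three displays and take $\mathbb E_t$. With gradients evaluated at $(\theta_t,\pi_t)$, we obtain
$$\big[h(u)-h(\pi_t)+\langle\nabla_\pi f,u-\pi_t\rangle\big]+\langle\nabla_\theta f,\theta_t-w\rangle\le D_t-\mathbb E_t[D_{t+1}]+\nu.$$
By concavity, the bracket is at least $\Phi(\theta_t,u)-\Phi(\theta_t,\pi_t)$. By smoothness, the remaining inner product is at least $\Phi(\theta_t,\pi_t)-\Phi(w,\pi_t)-\frac L2\|\theta_t-w\|^2$. ∎

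## B Proof of Lemma 2

The function $\Psi(\theta,\pi)=\Phi(\theta,\pi)+L\|\theta-x\|^2$ is $L$-strongly convex in $\theta$ and concave in $\pi$. By the minimax theorem, a continuous convex-concave function on a product of compact convex sets has a saddle point (Sion, 1958). Let $(w,u)$ be a saddle point of $\Psi$ on $\{\|\theta-x\|\le l/L\}\times\Delta^n$.

Outside this ball, Lipschitz continuity gives $\Psi(\theta,u)\ge\Psi(x,u)$. Hence $w$ minimises $\Psi(\cdot,u)$ over all of $\mathbb R^d$, and for all $\theta$ and $\pi$,
$$\Psi(w,\pi)\le\Psi(w,u)\le\Psi(\theta,u)-\frac L2\|\theta-w\|^2.$$
In particular, $w$ minimises $\max_\pi\Psi(\cdot,\pi)=F+L\|\cdot-x\|^2$, so it is the proximal point of $x$. Since $L\|w-x\|^2=\|\nabla M(x)\|^2/(4L)$, the inequality between the two outer terms is the claim. ∎

## C Proof of Theorem 3

Write $\Gamma=M(\theta_0)-\inf M$ and $H=\max h-h(\pi_0)$.

**Theorem 5 (formal version of Theorem 3).** *Under Assumptions 1–4, for all $\eta,\lambda>0$ and all integers $1\le B\le T$,*
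$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla M(\theta_t)\|^2\le\frac{2\Gamma}{\eta T}+\frac{4LK}{\lambda B}+8L\lambda G^2+4L\eta S^2+8L^2S^2\eta^2(B-1)^2+\frac{4LH}{T}.\tag{4}$$
*In particular, with $A=2\Gamma+4LK+8LG^2+(4L+8L^2)S^2$, the left side is at most*

*(a) $AT^{-1/4}+4LH/T$ for the original learning rates $\eta=T^{-3/4}$, $\lambda=T^{-1/4}$;*

*(b) $AT^{-2/7}+4LH/T$ for $\eta=T^{-5/7}$, $\lambda=T^{-2/7}$.*

*Proof.* For the analysis, let the recursion continue past time $T$. Fix $0\le s\le T$ and $1\le k\le B$. Condition on the history up to time $s$, so that the pair $(w,u)$ in (3) is fixed.

We have $M(\theta_s)=F(w)+L\|w-\theta_s\|^2$ and $M(\theta_{s+k})\le F(w)+L\|w-\theta_{s+k}\|^2$. Together with (2) at time $s$, these give
$$D_s-D_{s+k}\le V_s-V_{s+k}+\frac K{2\lambda},\qquad\text{where}\quad V_t:=\frac{M(\theta_t)-\inf M}{2L\eta}+\max h-h(\pi_t)\ge0.$$
Sum (3) over $s\le t<s+k$ and take expectations. By Cauchy–Schwarz, $\mathbb E_s\|\theta_t-\theta_s\|^2\le S^2\eta^2(t-s)^2$, so
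$$\frac{k}{4L}\,\mathbb E\|\nabla M(\theta_s)\|^2\le\mathbb E[V_s-V_{s+k}]+C,\qquad C:=\frac K{2\lambda}+B\nu+LS^2\eta^2B(B-1)^2.\tag{5}$$
Taking $s=0$ shows that $\mathbb E[V_k]\le V_0+C$ for $1\le k\le B$. Now take $k=B$ in (5) and sum over $s=1,\dots,T$:
$$\frac B{4L}\sum_{s=1}^T\mathbb E\|\nabla M(\theta_s)\|^2\le\sum_{k=1}^B\mathbb E[V_k]+TC\le BV_0+2TC.$$
Multiplying by $4L/(BT)$ gives (4). Choose $B=\lceil T^{1/2}\rceil$ for (a), and $B=\lceil T^{4/7}\rceil$ for (b). ∎

Theorem 3 follows by Jensen's inequality.

**Relation to the printed bound.** In our notation, the formal statement of Zhang et al. (2021, Theorem 4) has right side
$$T^{-1/4}\Big(\frac{2\Gamma}L+2G+G^2+\frac R2+S\Big)+\frac HT.\tag{6}$$
Part (a) is this statement with corrected constants. With the learning rates of part (b), the bound (6) itself holds for all sufficiently large $T$. Appendix E.2 shows that (6) can fail for the original learning rates, and that no choice of learning rates makes it valid for every $T$.

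## D Proof of Corollary 4

Every iterate has entries at least $1/(nT)$, so we may take $K=\log(nT)$. Let $\tilde\pi$ be the output of (1) before mixing. From $\pi_{t+1}\ge(1-\frac1T)\tilde\pi$ and concavity of $h$,
$$\mathrm{KL}(u\|\pi_{t+1})\le\mathrm{KL}(u\|\tilde\pi)+\frac2T,\qquad h(\pi_{t+1})\ge h(\tilde\pi)-\frac HT.$$
Thus Lemma 1 holds with $\nu$ increased by $\frac1{\lambda T}+\frac HT$. The proof of Theorem 5 is otherwise unchanged, and the bound in (b) increases by $8L(T^{-5/7}+H/T)$. ∎

## E The original statement needs two corrections

Nothing in this appendix is used in the proofs above. All examples have exact gradients, $n=2$, $h=0$ and $\pi_0=p_{\rm emp}=(\frac12,\frac12)$.

### E.1 The divergence in Assumption 4 cannot be reversed

The reversed condition $\mathrm{KL}(\pi_t\|p_{\rm emp})\le R$ always holds here with $R=\log2$. We give an instance on which, with $\eta=T^{-3/4}$ and $\lambda=T^{-1/4}$, the left side of (4) does not tend to zero.

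Let $\phi$ be smooth and nondecreasing, equal to the identity on $[-4,4]$, and constant on each side of $[-5,5]$. Take $f(\theta,\pi)=\phi(\theta)(\pi(1)-\pi(2))$ and $\theta_0=1$. Assumptions 1–3 hold with constants independent of $T$. Put $y_t=\frac12\log\frac{\pi_t(1)}{\pi_t(2)}$. While $|\theta_t|\le4$, the update reads
$$\theta_{t+1}=\theta_t-\eta\tanh y_t,\qquad y_{t+1}=y_t+2\lambda\theta_t.$$

Let $Q_t=\theta_t^2+\frac\eta\lambda\log\cosh y_t$, so that $Q_0=1$. Since $0\le(\log\cosh)''\le1$, Taylor's theorem gives
$$0\le Q_{t+1}-Q_t\le\eta^2+2\eta\lambda\theta_t^2\le\frac{1+2Q_t}{T}.$$
By induction, $1\le Q_t\le\frac32(1+\frac2T)^t-\frac12<16$ for $t\le T$. Hence $|\theta_t|<4$ and $|y_t|\le16\sqrt T+\log 2$ throughout.

Using $y\tanh y\ge\log\cosh y$ and $Q_t\ge1$, we obtain
$$\theta_{t+1}y_{t+1}-\theta_ty_t=2\lambda\theta_t^2-\eta y_t\tanh y_t-2\eta\lambda\theta_t\tanh y_t\le\lambda(3\theta_t^2-1+8\eta).$$
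Sum over $0\le t<T$ and divide by $\lambda T=T^{3/4}$. This gives $\frac1T\sum_{t=1}^T\theta_t^2\ge\frac13-\mathcal O(T^{-1/4})$.

Finally, $F=|\phi|$, so for $|\theta|\le4$ we have $|\nabla M(\theta)|=\min\{2L|\theta|,1\}\ge\min\{2L,\frac14\}\,|\theta|$. The average of $|\nabla M(\theta_t)|^2$ therefore stays bounded away from zero as $T\to\infty$.

### E.2 The constants in (6) cannot be kept

Let $\psi(z)=2z^2$ for $|z|\le\frac14$, and $\psi(z)=|z|-\frac18$ otherwise. In both examples below, $f$ does not depend on $\pi$. Thus $\pi_t=p_{\rm emp}$, and we may take $G=\sigma=R=1$.

*The original learning rates.* Take $f=\psi(\theta)$, $L=4$, $l=1$ and $\theta_0=T^{1/4}+1$. With $\eta=T^{-3/4}$, we have $\theta_t\ge1$ and $\nabla M(\theta_t)=1$ for all $t\le T$. The left side of (4) equals $1$. Since $\Gamma\le\theta_0$, the expression (6) is at most $\frac12+\mathcal O(T^{-1/4})$.

*Arbitrary learning rates.* Take $T=1$, $f=c\,\psi(\theta(1))+c\,\psi(\theta(2))$, $L=4c$, $l=\sqrt2\,c$ and $\theta_0=(1,3)$. For any $\eta$, the coordinates of $\theta_1$ differ by $2$, so one of them has absolute value at least $1$. Hence $\|\nabla M(\theta_1)\|^2\ge c^2$, whereas (6) is $\mathcal O(c)$ as $c\to\infty$.
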